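\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[margin=27mm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Ave}[1]{\left\langle #1\right\rangle}
\newcommand{\hx}{\hat{x}}
\newcommand{\cR}{\mathcal{R}}

\title{Reconstruction limits of RSB message passing\\ with positive and negative Parisi parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far replica symmetry breaking (RSB) can move the perfect-reconstruction limit of approximate message passing (AMP) with nonconvex penalties. For the SCAD penalty and Bernoulli--Gaussian signals, Gu, Sakata and Obuchi found numerically that one step of RSB (1RSB) brings a small gain. We analyze their state evolution with iteration-dependent parameters and prove that the gain can be large, and that it can hinge on the sign of the Parisi parameter. Let $\rho$ be the fraction of nonzero entries and $\alpha$ the measurement rate. Suppose that the nonzero magnitudes have a regular unimodal density vanishing like $x^k$, $k>0$, at the origin. As $\rho\to1$, reconstruction then requires $1-\alpha=O((1-\rho)^2)$, the order achieved by $\ell_1$ minimization. This holds for any number of RSB steps with nonnegative ordered Parisi parameters, and for any folded concave penalties with Lipschitz thresholding functions. In contrast, if $k>1$ and the Parisi parameter may be negative, 1RSB with SCAD succeeds up to $1-\alpha=(1-o(1))(1-\rho)$, which is the information-theoretic limit to leading order. As $\rho\to0$, positive Parisi parameters suffice to attain the Bayes-optimal algorithmic limit to leading order, for any amplitude density of finite variance. In that limit, for Gaussian amplitudes and the SCAD shape parameter fixed at $a=3$, replica-symmetric AMP needs at least $1.78$ times as many measurements.
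\end{abstract}

\section{Introduction}
In compressed sensing, a vector $\bm{x}_0\in\mathbb{R}^N$ with about $\rho N$ nonzero entries has to be recovered from $M=\alpha N$ linear measurements $\bm{y}=\bm{A}\bm{x}_0$, where $\alpha<1$~\cite{donoho,crt}. If the nonzero entries are continuously distributed, no method works for $\alpha<\rho$, and exhaustive search works for $\alpha>\rho$~\cite{wuverdu}. Practical methods aim instead at
\begin{equation}
\min_{\bm{x}}\ \sum_{i=1}^N J(x_i)\quad\text{s.t.}\quad \bm{y}=\bm{A}\bm{x},
\end{equation}
with a penalty $J$ that favors zeros. The choice $J(x)=|x|$ gives a convex problem, but its reconstruction limit is far from the line $\alpha=\rho$.

Nonconvex penalties such as the smoothly clipped absolute deviation (SCAD)~\cite{fanli} narrow this gap. Sakata and Obuchi~\cite{so} ran approximate message passing (AMP) at the replica-symmetric (RS) level while gradually making the penalty more nonconvex. Because this protocol passes through a region where RS is unstable, Gu, Sakata and Obuchi~\cite{gso} replaced RS-AMP by its version with one step of replica symmetry breaking (1RSB). They analyzed it by state evolution (SE) and tuned the Parisi parameter $\ell$ over $[0,20]$. For Gaussian amplitudes at $\alpha=0.5$, the largest recoverable density rose from $0.297$ to $0.302$. They proposed higher steps of RSB as a further direction.

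This leaves two questions. Is the gain from RSB always small? If it can be large, does one need more steps of RSB, or a different use of the first step?

We answer both at the level of SE, letting the penalty and the Parisi parameter change at every iteration. The main example consists of nearly dense signals in which small nonzero entries are rare. Their magnitudes have a regular unimodal density vanishing like $x^k$ at the origin, such as the Maxwell density, for which $k=2$. Write
\begin{equation}
\zeta=1-\rho,\qquad \delta=1-\alpha
\end{equation}
for the fraction of zeros and the fraction of measurements saved. For $k>1$ and $\zeta\to0$, the largest possible saving is as follows.
\begin{center}
\begin{tabular}{ll}
\hline
Method & Largest $\delta$\\
\hline
$\ell_1$ minimization (known) & $\Theta(\zeta^2)$\\
$K$-step RSB with $0\le\ell_1\le\dots\le\ell_K$, any $K$ (Theorem~\ref{thm:lower}) & $\Theta(\zeta^2)$\\
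1RSB with SCAD and $\ell$ of either sign (Theorem~\ref{thm:upper}) & $(1-o(1))\zeta$\\
Information-theoretic limit (known) & $\zeta$\\
\hline
\end{tabular}
\end{center}
The second row allows every folded concave penalty with a Lipschitz thresholding function. Thus, on these signals, the whole conventional RSB hierarchy improves on $\ell_1$ by at most a constant factor in $\delta$, whereas one step that may use a negative Parisi parameter is asymptotically optimal.

We also treat the limit $\rho\to0$, for any amplitude density of finite variance (Theorem~\ref{thm:sparse}). There, 1RSB with large positive $\ell$ attains the Bayes-optimal (BO) algorithmic limit to leading order. For the Gaussian amplitudes and the SCAD shape $a=3$ used in~\cite{gso}, it saves more than $43\%$ of the measurements that RS-AMP needs.

Related work is discussed in the next subsection. Section~\ref{sec:form} fixes the setting, and sec.~\ref{sec:review} recalls the 1RSB equations in convenient variables. Section~\ref{sec:results} explains the mechanism and states the theorems, and sec.~\ref{sec:concl} concludes. The complete proofs are in the appendices.

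\subsection{Related work on the limits of penalty-based message passing}
1RSB-AMP was introduced as approximate survey propagation in~\cite{asp} and extended to generalized linear models in~\cite{gasp}. Both works treat the Parisi parameter as a tuning parameter that need not take its equilibrium value, and we claim no priority for that idea or for trying negative values. Barbier et al.~\cite{barbier} applied the method to the $\ell_0$ penalty and observed that it becomes a smoothed hard thresholding when the Parisi parameter is large. Our update (P) below is a counterpart of that observation for SCAD. A $K$-step algorithm was proposed in~\cite{kvasp}. The thresholds in these works are obtained numerically, and we know of no earlier theorem separating the reconstruction limits of RS and 1RSB message passing.

At the RS level, optimally tuned nonconvex thresholding was analyzed in~\cite{djm,zheng}, and an adaptive log-sum penalty in~\cite{morita}. The closest rigorous barrier to ours is that of Celentano and Montanari~\cite{cm}, which concerns convex penalties. Bayes-optimal AMP bounds the performance of general first-order methods~\cite{cmw}, but this bound cannot distinguish between levels of RSB. Its threshold at vanishing density was studied in~\cite{rxz,takeuchi}.

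Two further ideas are borrowed. The lower bound uses the diffusion associated with the Parisi equation~\cite{ac,jt}. The successful schedule first imitates a minimum-norm solution and later thresholds it, as the smoothed $\ell_0$ method does~\cite{sl0}.

\section{Formulation}\label{sec:form}
\subsection{Problem setting}
The entries of $\bm{A}$ are independent $\mathcal{N}(0,1/N)$ variables. The entries of $\bm{x}_0$ are independent copies of a variable $x_0$ that equals $0$ with probability $1-\rho$ and $X$ with probability $\rho$. Throughout, $\E X^2<\infty$ and $|X|$ has a density $f$ on $(0,\infty)$ that does not depend on $\rho$. For nearly dense signals we use the following condition, with $k>0$.

\medskip\noindent
\textbf{Condition $(\mathrm{A}_k)$.} The density $f$ is positive and $C^1$ on $(0,\infty)$, and $f(0+)=0$. It is nondecreasing up to some $x_*>0$ and nondecreasing afterwards. The ratio $f'(x)/x^{k-1}$ stays between two positive constants for small $x$, and $\int_{x_*}^\infty f'^2/f<\infty$.
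\medskip

An example is $f(x)\propto x^ke^{-x^2/2}$. Gaussian amplitudes correspond to $k=0$ and do not satisfy the condition.

Below, $Z$ is a standard normal variable independent of $x_0$. We write $\varphi_v$ for the density of $\mathcal{N}(0,v)$, and $\varphi$ and $\Psi$ for the standard normal density and distribution function.

\subsection{One-dimensional estimator}\label{sec:onedim}
A \emph{folded concave} penalty is an even function $J$ with $J(0)=0$ that is nondecreasing and concave on $[0,\infty)$, with a finite slope $\lambda=J'(0+)$. For $w>0$ put
\begin{equation}
e(u)=\min_x\left\{\frac{(x-u)^2}{2w}+J(x)\right\},
\end{equation}
and let $\hx(u)$ be the minimizer. We always require $x^2/(2w)+J(x)$ to be strongly convex, so that the thresholding function $\hx$ is Lipschitz. Then $\hx(u)=u-we'(u)$, and the odd function $e'$ satisfies
\begin{equation}\label{eq:shape}
e'(u)=u/w\ \text{ on }[0,\lambda w],\qquad e'\text{ is nonnegative and nonincreasing on }[\lambda w,\infty).
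\end{equation}
The second property holds because $e'(u)=J'(\hx(u))$ there.

SCAD is given by $J'(x)=\min\{\lambda,(a\lambda-x)_+/(a-1)\}$ for $x>0$, with $a>1$. The convexity requirement is $w<a-1$, as in~\cite{so}. The estimator vanishes for $|u|\le\lambda w$, has slope one for $\lambda w<|u|<\lambda(1+w)$, and equals $u$ for $|u|\ge a\lambda$. Its Lipschitz constant does not depend on $\lambda$.

\section{Review of the 1RSB equations}\label{sec:review}
The 1RSB-SE of~\cite{gso} follows the mean square error (MSE) $\epsilon$, the susceptibility $\chi$, and the overlap difference $Q-q_0$. We rescale them as
\begin{equation}
\tau^2=\frac{\epsilon}{\alpha},\qquad v=\frac{Q-q_0}{\alpha},\qquad w=\frac{\chi}{\alpha},\qquad Y=w+\ell v,
\end{equation}
and set $r=x_0+\tau Z$. The coefficients of~\cite{gso} become $\Gamma=1/w$, $B=v/(wY)$ and $C=r/Y$. Their average is over a field $h\sim\mathcal{N}(C,B)$ reweighted by $\exp\{\ell(wh^2/2-e(wh))\}$. Substituting $u=wh$ and completing the square turns it into
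\begin{equation}\label{eq:ave}
\Ave{\cdots}_r=\frac{\int du\,\varphi_v(u-r)\exp\{-\ell e(u)\}\,(\cdots)}{\int du\,\varphi_v(u-r)\exp\{-\ell e(u)\}}.
\end{equation}
With a subscript $+$ for the next iteration, the SE equations read
\begin{equation}\label{eq:se}
\alpha\tau_+^2=\E\big(x_0-\Ave{\hx}_r\big)^2,\qquad
\alpha v_+=\E\big[\Ave{\hx^2}_r-\Ave{\hx}_r^2\big],\qquad
\alpha w_+=w\,\E\Ave{\hx'}_r .
\end{equation}
The case $v=0$, in which $u=r$, is RS-SE.

The initial estimate is zero, so $\epsilon^{(0)}=\rho\E X^2$. The initial $v$ and $w$ are chosen by the user. A \emph{schedule} specifies the penalty and $\ell$ at each iteration, and may depend on $\alpha$, $\rho$ and $f$. It is \emph{admissible} if the convexity requirement and $Y>0$ hold at every iteration. It \emph{succeeds} if $\epsilon^{(t)}\to0$. Admissibility permits all $\ell>-w/v$.

Integration by parts in \eqref{eq:ave} shows that the estimator is
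\begin{equation}\label{eq:m}
m(r):=\Ave{\hx}_r=r-Y\Ave{e'}_r ,
\end{equation}
which is Lipschitz. The algorithm behind \eqref{eq:se} is
\begin{equation}
\bm{z}^{(t)}=\bm{y}-\bm{A}\bm{m}^{(t)}+\frac{\E\, m_{t-1}'(r)}{\alpha}\,\bm{z}^{(t-1)},\qquad
\bm{m}^{(t+1)}=m_t\Big(\bm{m}^{(t)}+\frac{1}{\alpha}\bm{A}^\top\bm{z}^{(t)}\Big).
\end{equation}
For constant $\ell$, this is the 1RSB-AMP of~\cite{gso} with the order parameters set to their SE values. When $\ell$ varies, the Onsager term must be computed with the previous $\ell$, as written here. For each fixed $t$, the MSE of $\bm{m}^{(t)}$ converges in probability to $\epsilon^{(t)}$ as $N\to\infty$~\cite{bm,bmn}. We therefore work with SE from now on.

For $K$ steps of RSB, the average \eqref{eq:ave} is nested in the usual way. There are variances $v_1,\dots,v_K$ and Parisi parameters $\ell_1,\dots,\ell_K$, with level $1$ the coarsest. Put $\Phi_K=e$ and
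\begin{equation}\label{eq:colehopf}
\Phi_{j-1}=-\ell_j^{-1}\log\big(\varphi_{v_j}*\exp\{-\ell_j\Phi_j\}\big),
\end{equation}
which is read as $\varphi_{v_j}*\Phi_j$ if $\ell_j=0$. Starting from $u_0=r$, draw $u_j$ with density proportional to $\varphi_{v_j}(u_j-u_{j-1})\exp\{-\ell_j\Phi_j(u_j)\}$. With $\mu_j=\E[\hx(u_K)\mid u_j]$, the $K$-step SE is
\begin{equation}\label{eq:kse}
\alpha\tau_+^2=\E(x_0-\mu_0)^2,\qquad \alpha v_{j,+}=\E(\mu_j-\mu_{j-1})^2,\qquad \alpha w_+=w\,\E\hx'(u_K).
\end{equation}
The Parisi ansatz imposes
\begin{equation}\label{eq:order}
0\le\ell_1\le\dots\le\ell_K ,
\end{equation}
which for $K=1$ is just $\ell\ge0$. Since $(\mu_j)$ is a martingale given $x_0$ and $r$, the \emph{total variance} $\sigma^2=\tau^2+\sum_jv_j$ evolves by
\begin{equation}\label{eq:total}
\alpha\sigma_+^2=\E\big(\hx(u_K)-x_0\big)^2 .
\end{equation}

\section{Derivation outline and results}\label{sec:results}
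\subsection{Derivation outline}
Under $(\mathrm{A}_k)$, a fraction of order $\sigma^{k+1}$ of the entries is nonzero and within $\sigma$ of the origin. While this fraction is much larger than $\zeta$, thresholding at the scale $\sigma$ harms more entries than it helps. The best that a concave penalty can then do is to imitate $\ell_1$. This reduces the right side of \eqref{eq:total} below $\sigma^2$ by a relative amount $O(\sigma^{2k+2})$, which must make up for the factor $\alpha=1-\delta$. At the bottleneck $\sigma^{k+1}\asymp\zeta$, this forces $\delta=O(\zeta^2)$.

RSB offers a way around the bottleneck. For large $v$, the estimator \eqref{eq:m} can be nearly linear, and a linear estimator brings $\tau^2$ down to $O(\delta)$. For $k>1$ this is well below the bottleneck. To threshold sharply, however, the algorithm must also reduce $v$, which evolves by its own equation.

This is where the sign of $\ell$ matters. The variance $v$ is reduced by the interval $|u|\le\lambda w$ on which $\hx$ vanishes, whereas the bias in \eqref{eq:m} is proportional to $Y=w+\ell v$. For $\ell\ge0$ we have $Y\ge w$, and reducing $v$ destroys the accuracy already gained. For $\ell$ close to $-w/v$, the bias disappears and the reduction of $v$ remains.

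\subsection{Summary of two limiting updates}
All our schedules are built from two limits of \eqref{eq:se}, one with positive and one with negative $\ell$.

\begin{lemma}\label{lem:moves}
Fix $a>1$ and a state with $\tau,v>0$ and $0<w<a-1$. Each of the following updates is a limit of admissible 1RSB updates for SCAD with this value of $a$.

\smallskip\noindent
{\rm(P)} For any $g>0$, with $\pi=\pi(r)=g\varphi_v(r)/(1+g\varphi_v(r))$,
\begin{equation*}
\alpha\tau_+^2=\E\big(x_0-(1-\pi)r\big)^2,\quad
\alpha v_+=\E\big[(1-\pi)(v+\pi r^2)\big],\quad
\alpha w_+=w\,\E(1-\pi).
\end{equation*}
The approximating updates have $\ell>0$.

\smallskip\noindent
{\rm(N)} With the decreasing function $\pi_-(z)=\varphi(z)/(\varphi(z)+z\Psi(z))$, $z\ge0$,
\begin{equation*}
\alpha\tau_+^2=\tau^2,\qquad
\frac{v_+}{v}=\frac{w_+}{w}=\frac{1-\E\,\pi_-(|r|/\sqrt v)}{\alpha}.
\end{equation*}
The approximating updates have $-w/v<\ell<0$.
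\end{lemma}

The proof is in sec.~\ref{app:moves}.

\subsection{Results}
\subsubsection{Nearly dense signals}
The first result is a barrier for the conventional hierarchy.

\begin{theorem}\label{thm:lower}
Assume $(\mathrm{A}_k)$ with $k>0$. There are $C,\zeta_0>0$, depending only on $f$, such that the following holds. If $0<\zeta\le\zeta_0$ and $C\zeta^2\le\delta<1$, there is $\epsilon_*=\epsilon_*(f,\rho,\alpha)>0$ such that the SE \eqref{eq:kse} satisfies
\[
\epsilon^{(t)}\ge\epsilon_*\qquad\text{for all }t .
\]
The bound holds for every $K\ge0$, all initial values of $v_j$ and $w$, every sequence of penalties as in sec.~\ref{sec:onedim}, and every sequence of Parisi parameters obeying \eqref{eq:order}.
\end{theorem}

The order $\zeta^2$ is attained by RS-AMP with the $\ell_1$ penalty~\cite{dmm}. Indeed, soft thresholding at $\theta\tau$ has MSE at most $\tau^2\{\rho(1+\theta^2)+\zeta\E(|Z|-\theta)^2\}$. At $\theta=\zeta\sqrt{2/\pi}$ this equals $\tau^2(1-2\zeta^2/\pi)$, so the iteration succeeds for $\delta<2\zeta^2/\pi$.

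The second result shows that negative Parisi parameters break the barrier.

\begin{theorem}\label{thm:upper}
Assume $(\mathrm{A}_k)$ with $k>0$, and fix $a>1$ and $\eta\in(0,1)$. There is $c=c(f,\eta)>0$ such that the following holds. If $\zeta\le1/10$ and
\begin{equation}\label{eq:range}
0<\delta\le\min\big\{(1-\eta)\zeta,\ c\,\zeta^{2/(k+1)}\big\},
\end{equation}
then 1RSB-SE for SCAD, started from $v=10\,\E X^2$ and any $w\in(0,a-1)$, succeeds under some admissible schedule $(\lambda_t,\ell_t)$.
\end{theorem}

For every $k>0$, the range \eqref{eq:range} exceeds $C\zeta^2$ by an unbounded factor as $\zeta\to0$. By Theorem~\ref{thm:lower}, every successful 1RSB schedule with $\delta\ge C\zeta^2$ must then use a negative Parisi parameter at some iteration.

For $k>1$ and small $\zeta$, the minimum in \eqref{eq:range} is $(1-\eta)\zeta$, and $\eta$ is arbitrary. In other words, to save $\delta N$ measurements the conventional hierarchy needs order $\sqrt\delta\,N$ zeros in the signal. With negative $\ell$ allowed, $(1+o(1))\delta N$ zeros suffice.

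\subsubsection{Very sparse signals}
Condition $(\mathrm{A}_k)$ is not needed in this limit. Put $L=\log(1/\rho)$ and
\begin{equation}
\kappa_\infty=\sup_{T>0}\frac{\E\big[X^2;\ |X|\le T\big]}{T^2},\qquad
\kappa_a=\sup_{T>0}\frac{\E\big[\min(X^2,T^2);\ |X|\le\frac{a}{a-1}T\big]}{T^2}.
\end{equation}

\begin{theorem}\label{thm:sparse}
Fix $f$, $a>1$ and $\eta\in(0,1)$. The following statements hold for all sufficiently small $\rho$.
\begin{enumerate}
\item[\rm(i)] If $\alpha\ge2(1+\eta)\kappa_\infty\rho L$, then 1RSB-SE for SCAD, started from any $v>0$ and $w\in(0,a-1)$, succeeds under some admissible schedule with $\ell_t>0$.
\item[\rm(ii)] If $\alpha\le2(1-\eta)\kappa_a\rho L$, then RS-SE for SCAD with this $a$ fails under every admissible schedule $(\lambda_t)$.
\item[\rm(iii)] If $\alpha\le2(1-\eta)\kappa_\infty\rho L$, then the recursion $\alpha\tau_+^2=\E(x_0-m_t(r))^2$ fails for every sequence of functions $m_t$, including the posterior means.
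\end{enumerate}
\end{theorem}

Part (iii) is a standard type of estimate (compare~\cite{rxz,takeuchi}). We include it to show that (i) reaches the BO algorithmic limit.

For Gaussian amplitudes, the first ratio is $(2\Psi(T)-1-2T\varphi(T))/T^2$. Its maximum is $\kappa_\infty\approx0.2140$, near $T=1.37$. Taking $T=1$ gives $\kappa_3\ge0.382$, and hence $\kappa_3/\kappa_\infty>1.78$. This separation depends on keeping $a$ fixed, since $\kappa_a\le(a/(a-1))^2\kappa_\infty$. The separation between Theorems~\ref{thm:lower} and~\ref{thm:upper} has no such restriction.

\section{Conclusion}\label{sec:concl}
The small gain observed in~\cite{gso} is not a general property of 1RSB message passing. At vanishing density and fixed $a$, a suitable schedule closes the leading-order gap between RS-AMP and the BO limit. For nearly dense signals satisfying $(\mathrm{A}_k)$ with $k>1$, it raises the saving in measurements from order $(1-\rho)^2$ to $(1-o(1))(1-\rho)$. No number of RSB steps with nonnegative ordered Parisi parameters reproduces the latter gain. This supports the view expressed in~\cite{gso} that an algorithm need not be thermodynamically faithful to be useful.

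Theorem~\ref{thm:lower} concerns message passing whose order parameters follow their own equations. It does not say that the inference problem is hard: an algorithm that may overwrite $v$, or use a linear estimator directly, is outside its scope. Our schedules use extreme parameter values, and we make no claim about their behavior at moderate $N$. We also do not improve the value $0.302$ for Gaussian amplitudes at $\alpha=0.5$. It would be natural to repeat the numerical search of~\cite{gso} with negative $\ell$ included and with other amplitude distributions.

\appendix

\section{The barrier for nonnegative Parisi parameters}\label{app:lower}
\subsection{Diffusion representation of one update}
Consider one update of \eqref{eq:kse} with total variance $\sigma^2>0$. Define a step function $\ell(q)$ on $[0,\sigma^2]$ that takes the values $0,\ell_1,\dots,\ell_K$ on consecutive intervals of lengths $\tau^2,v_1,\dots,v_K$. By \eqref{eq:order}, it is nonnegative and nondecreasing. Applying \eqref{eq:colehopf} to parts of these intervals gives the solution of
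\begin{equation}\label{eq:pde}
\partial_q\Phi+\tfrac12\Phi''-\tfrac12\ell(q)\Phi'^2=0,\qquad\Phi(\sigma^2,\cdot)=e,
\end{equation}
where primes denote spatial derivatives.

Differentiating \eqref{eq:colehopf} gives $\Phi_{j-1}'=\langle\Phi_j'\rangle$ and $\Phi_{j-1}''=\langle\Phi_j''\rangle-\ell_j\mathrm{Var}(\Phi_j')$, with averages over $u_j$. Hence $\Phi'$ is bounded and continuous, and $\Phi''$ is bounded. Higher derivatives are bounded when $q$ stays away from $\sigma^2$.

Let $W$ be a Brownian motion, and consider
\begin{equation}
dU_q=dW_q-\ell(q)\Phi'(q,U_q)\,dq,\qquad U_0=x .
\end{equation}
On each interval this is the Doob transform of $W$ by $\exp\{-\ell\Phi\}$. Thus $U_{\sigma^2}$ has the law of $u_K$ given $x_0=x$. Put $H_q=\Phi'(q,U_q)$ and $G_q=\Phi''(q,U_q)$. Differentiating \eqref{eq:pde} and applying It\^o's formula gives, for $q<\sigma^2$,
\begin{equation}\label{eq:ito}
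dH_q=G_q\,dW_q,\qquad \E G_q=G_0+\int_0^q\ell(q')\,\E G_{q'}^2\,dq' .
\end{equation}
In particular, $H$ is a bounded continuous martingale on $[0,\sigma^2]$. Finally, define
\[
Y(q)=w+\int_q^{\sigma^2}\ell,\qquad S(x)=Y(0)\Phi'(0,x),\qquad \cR(x)=\E\big(\hx(U_{\sigma^2})-x\big)^2 .
\]
The function $S$ is odd, smooth and bounded. The next lemma identifies it as the bias.

\subsection{Three inequalities for the bias}
\begin{lemma}\label{lem:risk}
We have $\E\hx(U_{\sigma^2})=x-S(x)$, and hence $\cR(x)\ge S(x)^2$. Moreover, there is $\vartheta\in(0,1]$, independent of $x$, such that
\[
\cR(x)\ge\sigma^2+S(x)^2-2\vartheta\sigma^2S'(x).
\]
\end{lemma}

\begin{proof}
The process $U_q-Y(q)H_q$ starts at $x-S(x)$, ends at $\hx(U_{\sigma^2})$, and has differential $(1-Y(q)G_q)\,dW_q$. This gives the first claim. Together with \eqref{eq:ito} and Fubini's theorem, it also gives
\begin{align*}
\cR(x)&=S(x)^2+\int_0^{\sigma^2}\E\big(1-Y(q)G_q\big)^2dq\\
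&=S(x)^2+\sigma^2-2G_0\int_0^{\sigma^2}Y+\int_0^{\sigma^2}\Big(Y(q)^2-2\ell(q)\int_q^{\sigma^2}Y\Big)\E G_q^2\,dq .
\end{align*}
Since $\ell$ is nondecreasing,
\[
2\ell(q)\int_q^{\sigma^2}Y\le2\int_q^{\sigma^2}\ell Y=Y(q)^2-w^2,
\]
so the last integral is nonnegative. Now $G_0=S'(x)/Y(0)$, and we take $\vartheta=\int_0^{\sigma^2}Y/(\sigma^2Y(0))$. This is at most one because $\ell\ge0$.
\end{proof}

Shrinkage at the origin forces shrinkage at distance $\sigma$ from it.

\begin{lemma}\label{lem:harnack}
For $x>0$ we have $\Phi'(q,x)\ge0$ for all $q$, and
\[
S(x)\ge S'(0)\,x\exp\{-x^2/(2\sigma^2)\}\ge0 .
\]
\end{lemma}

\begin{proof}
On an interval where $\ell$ is constant, the odd function $\psi=\Phi'\exp\{-\ell\Phi\}$ evolves by Gaussian convolution as $q$ decreases. For odd $\psi$,
\begin{equation}\label{eq:sinh}
(\varphi_v*\psi)(x)=2\varphi_v(x)\int_0^\infty\sinh(xu/v)\exp\{-u^2/(2v)\}\,\psi(u)\,du .
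\end{equation}
Thus nonnegativity on $(0,\infty)$ is preserved, which proves the first claim.

Let $d_V=-\varphi_V'$, so that $\varphi_v*d_V=d_{V+v}$. We show that $\psi/d_V$ is nondecreasing on $(0,\infty)$ at time $q=\sigma^2-V$, for every $V\in(0,\sigma^2]$.

On the interval next to $q=\sigma^2$, this follows from \eqref{eq:sinh} because $\sinh(xu/v)/x$ increases in $x$. When we pass to the preceding interval, $\ell$ decreases by some $\Delta\ell\ge0$. Then $\psi$ is multiplied by the nondecreasing function $\exp\{\Delta\ell\,\Phi\}$, which preserves the property.

Further convolution preserves it too. By \eqref{eq:sinh}, $(\varphi_v*\psi)(x)/d_{V+v}(x)$ is the mean of $\psi/d_V$ under the density proportional to $\sinh(xu/v)\exp\{-u^2/(2v)\}d_V(u)$ on $u>0$. This density increases stochastically with $x$, because $\sinh(x'u/v)/\sinh(xu/v)$ increases in $u$ when $x'>x$.

At $q=0$ we multiply by $\exp\{\ell(0)\Phi\}$ and conclude that $S/d_{\sigma^2}$ is nondecreasing. Comparing with its limit at $x=0$ finishes the proof.
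\end{proof}

Shrinkage of a large entry forces almost as much shrinkage of smaller ones.

\begin{lemma}\label{lem:cross}
If $0<x\le x'$ and $0\le b\le S(x')$, then $S(x)\ge b\,\PP(b+\sigma|Z|<x)$.
\end{lemma}

\begin{proof}
By continuity we may assume $0<b<\min\{x,S(x')\}$. Put $\beta=b/Y(0)$.

For the diffusion started at $x'$, we have $H_0>\beta$. By optional stopping, $H$ stays above $\beta$ with positive probability. Hence there is a continuous path $\gamma$ with $\gamma(0)=x'$ and $\Phi'(q,\gamma(q))>\beta$ for all $q\in[0,\sigma^2]$. Fix such a path. It is positive by Lemma~\ref{lem:harnack}, and its endpoint shows that $\beta<\lambda$.

Now start the diffusion at $x$. Let $q_1$ be the first time at which $H_q\ge\beta$ or $U_q=0$, with $q_1=\sigma^2$ if there is no such time. Then $U_{q_1}\ge0$, so $H_{q_1}\ge0$.

Consider the event $\min_qW_q>b-x$, whose probability is $\PP(b+\sigma|Z|<x)$ by the reflection principle. On this event,
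\[
U_{q_1}\ge x+W_{q_1}-\beta\,(Y(0)-w)>w\beta .
\]
Suppose that $H_{q_1}<\beta$. Since $U_{q_1}\ne0$, we must have $q_1=\sigma^2$, and $U$ has never met $\gamma$. Thus $w\beta<U_{\sigma^2}<\gamma(\sigma^2)$. But $e'\ge\beta$ at both ends of this interval, and hence throughout it by \eqref{eq:shape}. This contradicts $H_{q_1}<\beta$.

Therefore $H_{q_1}\ge\beta$ on the event, and the claim follows from $S(x)=Y(0)\E H_{q_1}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
Take $\zeta\le1/2$ and write $\|S\|^2=\int_0^\infty S^2f$. Constants $c,C,C_1,C_2$ depend only on $f$. By \eqref{eq:total} and Lemma~\ref{lem:risk},
\begin{equation}\label{eq:basic}
\alpha\sigma_+^2\ge\rho\|S\|^2,\qquad
\alpha\sigma_+^2\ge\sigma^2+\rho\|S\|^2-2\sigma^2\max(D,0),
\end{equation}
where
\begin{equation}\label{eq:D}
D=\E S'(x_0)=\zeta S'(0)-\rho\int_0^\infty Sf' .
\end{equation}
The integration by parts has no boundary terms because $f$ vanishes at $0$ and at infinity.

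\paragraph{A coarse bound.}
Let $\sigma\ge\sigma_1>0$. Lemma~\ref{lem:harnack} gives $\|S\|^2\ge S'(0)^2\int x^2\exp\{-x^2/\sigma_1^2\}f$. Also, since $S\ge0$,
\[
-\int_0^\infty Sf'\le\int_{x_*}^\infty S|f'|\le\|S\|\Big(\int_{x_*}^\infty f'^2/f\Big)^{1/2}.
\]
Hence there is $\Lambda(\sigma_1)>0$, depending only on $f$ and $\sigma_1$, such that
\begin{equation}\label{eq:coarse}
D\le\Lambda(\sigma_1)\|S\|\qquad\text{whenever }\sigma\ge\sigma_1 .
\end{equation}

\paragraph{Small total variance.}
We claim that there are $\bar\sigma,C_1,C_2>0$, depending only on $f$, such that
\begin{equation}\label{eq:fine}
\alpha\sigma_+^2\ge\sigma^2\big(1-C_2\sigma^{2k+2}\big)\qquad\text{if }\ \sigma\le\bar\sigma\ \text{ and }\ \sigma^{k+1}\ge C_1\zeta .
\end{equation}
By the first inequality in \eqref{eq:basic}, we may assume $\rho\|S\|^2\le\sigma^2$.

Let $b_*=\sup_{x\ge x_*}S(x)$. By Lemma~\ref{lem:cross} and continuity in $b$,
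\begin{equation}\label{eq:left}
S(x)\ge b\,\PP(b+\sigma|Z|<x)\qquad\text{for }0<x\le x_*,\ \ 0\le b\le b_* .
\end{equation}
Take $b=\min(b_*,x_*/4)$ and $\bar\sigma\le x_*/4$. Then $S\ge b\,\PP(|Z|<1)$ on $[x_*/2,x_*]$, so $cb\le\|S\|\le\sqrt2\,\sigma$. For small $\bar\sigma$ this forces $b=b_*$, and we obtain
\begin{equation}\label{eq:bstar}
b_*\le C\sigma,\qquad\|S\|\ge cb_* .
\end{equation}

We have $\int_0^\infty f'=0$, and $(b_*-S)f'\le0$ beyond $x_*$. Therefore
\[
-\int_0^\infty Sf'\le\int_0^{x_*}(b_*-S)f' .
\]
On $[\sigma,2\sigma]$, Lemma~\ref{lem:harnack} gives $b_*-S\le b_*-\exp(-2)\,\sigma S'(0)$. For small $\bar\sigma$, the integral of $f'$ over this interval lies between $c\sigma^k$ and $C\sigma^k$. On the rest of $(0,x_*]$ we use \eqref{eq:left} with $b=b_*$, together with $0\le f'\le Cx^{k-1}$. That part contributes at most
\[
Cb_*\int_0^\infty\PP(b_*+\sigma|Z|\ge x)\,x^{k-1}dx=\frac{Cb_*}{k}\,\E(b_*+\sigma|Z|)^k ,
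\]
which is $O(b_*\sigma^k)$ by \eqref{eq:bstar}. Inserting these bounds in \eqref{eq:D} gives
\[
D\le(\zeta-c\sigma^{k+1})S'(0)+Cb_*\sigma^k .
\]
With $C_1=1/c$, the first term is nonpositive. By \eqref{eq:basic} and \eqref{eq:bstar},
\[
\alpha\sigma_+^2\ge\sigma^2+cb_*^2-Cb_*\sigma^{k+2}\ge\sigma^2-C_2\sigma^{2k+4},
\]
which is \eqref{eq:fine}. We decrease $\bar\sigma$, if necessary, so that the right side of \eqref{eq:fine} increases on $(0,\bar\sigma]$.

\paragraph{The total variance stays positive.}
Put $\sigma_*=(C_1\zeta)^{1/(k+1)}$, and suppose that $\delta\ge C_2C_1^2\zeta^2=C_2\sigma_*^{2k+2}$. For $\sigma_*\le\sigma\le\bar\sigma$, \eqref{eq:fine} gives $\alpha\sigma_+^2\ge\sigma_*^2(1-\delta)$, that is, $\sigma_+\ge\sigma_*$.

For $\sigma>\bar\sigma$, we use \eqref{eq:basic} and \eqref{eq:coarse}, distinguishing whether $\|S\|\le1/(4\Lambda(\bar\sigma))$ or not. This gives
\[
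\alpha\sigma_+^2\ge\min\big\{\bar\sigma^2/2,\ 1/(32\Lambda(\bar\sigma)^2)\big\}.
\]
The initial total variance is at least $\E X^2/2$. Choose $\zeta_0$ so small that $\sigma_*^2$ lies below both of these constants. By induction, $\sigma\ge\sigma_*$ at every iteration.

\paragraph{The MSE stays positive.}
It remains to exclude that $\tau\to0$ while the $v_j$ stay positive. By the martingale in the proof of Lemma~\ref{lem:risk}, $\mu_0=r-s(r)$ with $s=Y(0)\Phi'(\tau^2,\cdot)$, and $S(x)=\E s(x+\tau Z)$. Jensen's inequality gives $\epsilon_+\ge\rho\|S\|^2$. Gaussian integration by parts and \eqref{eq:coarse} give
\[
\epsilon_+=\tau^2-2\tau^2D+\E s(r)^2\ge\frac{\epsilon}{\alpha}\big(1-2\Lambda(\sigma_*)\|S\|\big).
\]
If $2\Lambda(\sigma_*)\|S\|\le\delta$, then $\epsilon_+\ge\epsilon$. Otherwise $\epsilon_+\ge\rho\delta^2/(4\Lambda(\sigma_*)^2)$. The theorem follows, with $\epsilon_*$ the smaller of this number and $\rho\E X^2$. \qed

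\section{Construction of the schedule}
\subsection{Proof of Lemma~\ref{lem:moves}}\label{app:moves}
\paragraph{Update (P).}
For SCAD, $e(u)=\lambda^2e_1(u/\lambda)$, where $e_1$ is the envelope at $\lambda=1$. The function $e_1$ is nondecreasing in $|u|$. It equals $u^2/(2w)$ for $|u|\le w$ and $j=(a+1)/2$ for $|u|\ge a$. With $n=\ell\lambda^2>0$, the weight $\exp\{-\ell e(u)\}$ is proportional to $1+F(u/\lambda)$, where
\[
F=\exp\{n(j-e_1)\}-1\ge0
\]
is supported on $[-a,a]$.

Choose $\lambda=g/\int F$ and let $n\to\infty$. We have
\[
\int F\ge w\big(\exp\{n(j-w/8)\}-1\big),\qquad\int_{|u|>w}F\le2a\exp\{n(j-w/2)\}.
\]
Hence $\lambda\to0$, and the measure $F(u/\lambda)\,du$ tends to a point mass $g$ at the origin. All but a vanishing part of it lies in $|u|<\lambda w$, where $\hx=\hx'=0$. Recall that $\hx(u)=u$ for $|u|\ge a\lambda$ and that $\hx'$ is bounded uniformly in $\lambda$. For every $r$ we therefore get
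\[
\Ave{\hx}_r\to(1-\pi)r,\qquad\Ave{\hx^2}_r\to(1-\pi)(r^2+v),\qquad\Ave{\hx'}_r\to1-\pi .
\]
Since $\Ave{\hx^2}_r\le r^2+v+a^2\lambda^2$, dominated convergence gives (P).

\paragraph{Update (N).}
For fixed $\lambda$ the function $e$ is bounded, so the right sides of \eqref{eq:se} are continuous in $\ell$. We may therefore let $\ell$ decrease to $-w/v$. The density of $u$ is then proportional to
\[
p(u)=\exp\big\{(-u^2/2+ur+we(u))/v\big\},\qquad\text{with}\quad v\,p'(u)=(r-\hx(u))\,p(u).
\]
Integration by parts gives $\Ave{\hx}_r=r$ and $\Ave{\hx^2}_r-r^2=v\Ave{\hx'}_r$. It remains to show that $\Ave{\hx'}_r\to1-\pi_-(|r|/\sqrt v)$ as $\lambda\to\infty$, for $r\neq0$. Bounded convergence then gives (N).

By symmetry take $r>0$. Put $z=r/\sqrt v$ and divide $p$ by $\exp(\lambda wr/v)$.
\begin{itemize}
\item On $|u|\le\lambda w$, we have $\hx'=0$ and $p(u)=\exp(ur/v)$. The mass tends to $v/r=\sqrt v/z$.
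\item For $u=\lambda w+x$ with $0<x<\lambda$, we have $\hx'=1$, and the divided density is $\exp\{(-x^2/2+xr)/v\}$. The mass tends to $\sqrt v\,\Psi(z)/\varphi(z)$.
\item For $u>\lambda(1+w)$, we have $p'/p\le(r-\lambda)/v$. The mass is at most $v(\lambda-r)^{-1}\exp\{(-\lambda^2/2+\lambda r)/v\}$, which tends to zero.
\item The mass of $u<-\lambda w$ tends to zero, because $p(-u)=p(u)\exp(-2ur/v)$.
\end{itemize}
Thus $\Ave{\hx'}_r\to z\Psi(z)/(\varphi(z)+z\Psi(z))$, as required. \qed

\subsection{A thresholding step}
For $\theta\ge1$ define
\[
\omega(\theta)=\E\Big[(1+Z^2)\min\big\{1,\exp\{(Z^2-\theta^2)/2\}\big\}\Big].
\]
Direct integration gives $\omega(\theta)\le C\theta^3\exp(-\theta^2/2)$ with an absolute constant $C$.

\begin{lemma}\label{lem:thr}
Let $\sigma^2=\tau^2+v$, and apply {\rm(P)} with $g=1/\varphi_v(\theta\sigma)$. Then
\begin{align*}
\alpha\sigma_+^2&\le\big(\rho+\zeta\omega(\theta)\big)\sigma^2+\rho\,\E\Big[X^2\min\Big\{1,\,2\exp\Big(-\frac{(|X|-\theta\sigma)_+^2}{8\sigma^2}\Big)\Big\}\Big],\\
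\alpha w_+&\le\big(\rho+\zeta\omega(\theta)\big)w .
\end{align*}
\end{lemma}

\begin{proof}
Here $\pi=1/(1+\exp\{(r^2-\theta^2\sigma^2)/(2v)\})$. Adding the first two equations of (P) gives
\[
\alpha\sigma_+^2=\E\big[\pi x_0^2+(1-\pi)(\tau^2Z^2+v)\big].
\]
If $x_0=0$, then $1-\pi\le\min\{1,\exp\{(Z^2-\theta^2)/2\}\}$, because $\tau^2,v\le\sigma^2$. If $x_0=X$, we use $1-\pi\le1$. This gives the terms with $\rho+\zeta\omega(\theta)$ in both bounds.

Finally, suppose that $d=(|X|-\theta\sigma)/2>0$. The event $\tau|Z|>d$ has probability at most $\exp\{-d^2/(2\sigma^2)\}$. Outside it, $|r|\ge\theta\sigma+d$, so $\pi\le\exp\{-d^2/(2\sigma^2)\}$. This bounds $\E[\pi x_0^2]$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
Put $\nu=(k+1)/2$ and $P=\E X^2$. We first fix the constants.

Choose $\theta\ge1$ with $\omega(\theta)\le\eta/4$. Since $f(x)\le Cx^k$ for all $x>0$, rescaling $x$ by $\sigma$ shows that the expectation in Lemma~\ref{lem:thr} is at most $C_\theta\sigma^{2+2\nu}$. Set
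\[
c_1=\frac{\eta}{2^{\nu+2}C_\theta},\qquad v_*=(c_1\zeta)^{1/\nu}.
\]
Since $\pi_-(0)=1$, we can also choose $\xi\in(0,1]$ with $\E\pi_-(\xi|Z|)\ge1-\eta$.

\paragraph{Stage 1: reducing $\tau$ at fixed $v$.}
Initially $v=10P$ and $\tau^2=\rho P/\alpha\le P$. As long as $\tau^2\le P$, we have $\E r^2\le2P=v/5$. Apply (P), and write $s(r)=r\pi(r)$ and $\gamma=g\varphi_v(0)$. Then $s'=\pi-\pi(1-\pi)r^2/v$, and
\[
\alpha v_+=v(1-\E s'),\qquad\alpha\tau_+^2=\tau^2(1-2\E s')+\E s^2,\qquad w_+/w\le v_+/v .
\]
For $\gamma\le1/4$ we have $\frac45\gamma(1-r^2/(2v))\le\pi\le\gamma$. It follows that
\[
\E s'\ge\gamma\Big(\frac45-\frac75\,\frac{\E r^2}{v}\Big)\ge\frac\gamma2 .
\]
Since $\delta\le1/10$, continuity gives some $\gamma\in(0,2\delta]$ with $\E s'=\delta$. With this choice, $v_+=v$, $w_+\le w$, and
\[
\tau_+^2\le\frac{(1-2\delta)\tau^2+8P\delta^2}{1-\delta}\le(1-\delta)\tau^2+10P\delta^2 .
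\]
The bound $\tau^2\le P$ is preserved, and after finitely many steps $\tau^2\le11P\delta$.

\paragraph{Stage 2: reducing $v$ with a negative Parisi parameter.}
Apply (N) until $v\le v_*$. Suppose that $\tau^2\le\xi^2v$ and $v\le10P$ at some step. Then
\[
\E\pi_-(|r|/\sqrt v)\ge(1-\eta)\zeta+\rho\,\pi_-(2)\,\PP(|Z|\le1)\,\PP(|X|\le\sqrt v)\ge\delta+c_2v^\nu ,
\]
where $c_2>0$ depends only on $f$. Hence $v_+/v=w_+/w\le1-c_2v^\nu$, which implies
\[
v_+^{-\nu}\ge v^{-\nu}+\nu c_2 .
\]
At most $n=1+1/(\nu c_1c_2\zeta)$ such steps are needed to reach $v\le v_*$.

During at most $n$ steps, $\tau^2$ grows by a factor of at most $(1-\zeta)^{-n}\le C_3$, where $C_3$ depends only on $f$ and $\eta$. Take $c=\xi^2c_1^{1/\nu}/(11PC_3)$ in \eqref{eq:range}. Then
\[
\tau^2\le11PC_3\delta\le\xi^2v_*
\]
throughout the stage, which justifies the supposition at every step. The stage ends with $\sigma^2\le2v_*$.

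\paragraph{Stage 3: thresholding.}
If $\sigma^2\le2v_*$, then $C_\theta\sigma^{2\nu}\le\eta\zeta/4$. In the larger region $C_\theta\sigma^{2\nu}\le\eta\zeta/2$, Lemma~\ref{lem:thr} gives
\begin{equation}\label{eq:contract}
\max\Big\{\frac{\sigma_+^2}{\sigma^2},\frac{w_+}{w}\Big\}\le\frac{\rho+3\eta\zeta/4}{\alpha}<1,
\end{equation}
because $\alpha\ge\rho+\eta\zeta$.

\paragraph{From limiting updates to an admissible schedule.}
Stages 1 and 2 consist of finitely many limiting updates. Each is continuous in the state, and all states visited have $\tau,v>0$ and $0<w<a-1$. By Lemma~\ref{lem:moves} and induction, admissible updates can follow this finite sequence as closely as we wish. They therefore reach the region $C_\theta\sigma^{2\nu}\le\eta\zeta/2$ with $w<a-1$.

From then on, we choose at each iteration an admissible update so close to that of Stage 3 that both ratios in \eqref{eq:contract} are at most $(\rho+7\eta\zeta/8)/\alpha<1$. The state stays in the region, $\tau$, $v$ and $w$ stay positive, and $w$ stays below $a-1$. Thus $\epsilon\le\alpha\sigma^2$ tends to zero geometrically. \qed

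\section{Proof of Theorem~\ref{thm:sparse}}
In this appendix $\gamma>0$ is a small constant depending on $f$, $a$ and $\eta$, and $o(1)$ refers to $\rho\to0$.

\paragraph{Part (i).}
Use Lemma~\ref{lem:thr} with $\theta^2=2(1+\gamma)L$. For small $\rho$ we have $\omega(\theta)\le\rho$.

In the expectation over $X$, the range $|X|\le(1+\gamma)\theta\sigma$ contributes at most $\kappa_\infty(1+\gamma)^2\theta^2\sigma^2$. In the remaining range $|X|-\theta\sigma\ge\gamma|X|/(1+\gamma)$, so the integrand is at most $C_\gamma\sigma^2$. For every $\sigma$ we obtain
\[
\alpha\sigma_+^2\le\rho\big(2(1+\gamma)^3\kappa_\infty L+C_\gamma+2\big)\sigma^2,\qquad\alpha w_+\le2\rho w .
\]
If $(1+\gamma)^3<1+\eta$ and $\rho$ is small, both $\sigma^2$ and $w$ contract by a fixed factor less than one. As in the last step of the previous proof, admissible updates with $\ell>0$ achieve such a contraction as well.

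\paragraph{Part (ii).}
Put $A=a/(a-1)$. Choose $T_0>0$ and then $\gamma\le\eta/2$ such that
\begin{equation}\label{eq:T0}
\E\big[\min\{X^2,(1-\gamma)^2T_0^2\};\ |X|\le(A-\gamma)T_0\big]\ge(1-\eta/3)\kappa_aT_0^2 .
\end{equation}
Let $\theta^2=2(1-\gamma)L$ and $\tau_*=T_0/\theta$. The assumption on $\alpha$ gives $\alpha\tau_*^2\le(1-\eta/2)\kappa_a\rho T_0^2$. By \eqref{eq:T0} this is at most $\rho\E X^2$, so initially $\tau\ge\tau_*$. We show that this inequality is preserved. Put $T=\theta\tau\ge T_0$.

Suppose that $\lambda w\le T$. Then $|\hx(r)|\ge|r|-T$, and the zero entries alone give
\[
\epsilon_+\ge(1-\rho)\tau_*^2\,\PP(|Z|\ge\theta+1)=\rho^{1-\gamma+o(1)}\ge\alpha\tau_*^2 .
\]

Suppose instead that $\lambda w>T$. Since $w<a-1$, we have $AT<A\lambda w<\lambda(1+w)$, so $\hx$ is soft thresholding on $|r|\le AT$. If $|Z|\le\gamma\theta$ and $|X|\le(A-\gamma)T_0$, then $r=X+\tau Z$ lies in this range, and
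\[
|\hx(r)|\le\big(|X|-(1-\gamma)T_0\big)_+ .
\]
By \eqref{eq:T0}, $\epsilon_+\ge(1-o(1))(1-\eta/3)\kappa_a\rho T_0^2\ge\alpha\tau_*^2$.

\paragraph{Part (iii).}
Choose $T_0$ with $\E[X^2;|X|\le T_0]\ge(1-\eta/3)\kappa_\infty T_0^2$. Take $\gamma=\eta/2$, and define $\theta$ and $\tau_*$ as above. Then $\alpha\tau_*^2\le(1-\eta/2)\kappa_\infty\rho T_0^2$, and again $\tau\ge\tau_*$ initially. The minimum MSE is nondecreasing in $\tau$, so it suffices to show that every function $m$ has MSE at least $\alpha\tau_*^2$ at $\tau=\tau_*$.

Let $\mathcal{E}$ be the event that $|X|\le T_0$ and $|Z|\le L^{1/4}$, and let $r=X+\tau_*Z$. On $\mathcal{E}$, for small $\rho$,
\[
\frac{\varphi_{\tau_*^2}(r-X)}{\varphi_{\tau_*^2}(r)}\le\exp\big(\theta^2/2+\theta L^{1/4}\big)\le\rho^{-1+\gamma/2}.
\]
A change of measure gives $\E\,m(\tau_*Z)^2\ge\rho^{1-\gamma/2}\,\E[m(r)^2;\mathcal{E}]$. Put $\Omega=(1-\rho)\rho^{-\gamma/2}$, which tends to infinity. The MSE of $m$ is at least
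\[
\rho\,\E\big[(m(r)-X)^2+\Omega\,m(r)^2;\ \mathcal{E}\big]\ge\frac{\rho\,\Omega}{1+\Omega}\,\E[X^2;\mathcal{E}]\ge(1-o(1))(1-\eta/3)\kappa_\infty\rho T_0^2 .
\]
This exceeds $\alpha\tau_*^2$ for small $\rho$. \qed

\end{document}
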